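# Weyl Asymptotics between Two Obstacles: from the Laplace Spectrum to the Volume Spectrum

Claude

*Autonomous unpublished manuscript*

**Summary.** – *For the eigenvalue problem with two symmetric obstacles and prescribed $L^2$ norm, in dimension $n\ge3$, we determine the growth of the minimax levels defined by the cohomological index. The Weyl constant is always larger than the linear one. It is asymptotic to the linear constant when the norm is small and, for obstacles in $L^{2n/(n-1)}$, it is governed by the constant of the volume spectrum when the norm approaches its supremum.*

## 1. – Introduction.

Nonsmooth critical point theory yields infinitely many solutions of symmetric eigenvalue problems with obstacles. The model case is the functional $\frac12\int|Du|^2$, with an even subcritical perturbation (see (4.2)), on

$$M=\Big\{u\in H^1_0(\Omega):\ |u|\le\varphi,\ \int_\Omega u^2dx=\rho^2\Big\}.$$

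Here $\Omega\subset\mathbb R^n$ is open and bounded, $n\ge3$, $0\le\varphi\in H^1(\Omega)$ and $0<\rho^2<\int\varphi^2$. After [4], Degiovanni and Marzocchi [8, Theorem (4.4)] treated this problem as the first application of the weak slope. Under a nontangency condition, the minimax levels diverge and the eigenvalues tend to zero. Nonsymmetric perturbations are studied in [7].

We ask how fast the levels diverge, and whether the obstacles are visible in the answer. One might expect that they are not. If $\Omega$ is the unit cube, $\varphi=1$ and $\rho<2^{-n/2}$, a complete orthogonal system of eigenfunctions of $-\Delta$ with norm $\rho$ lies strictly between the obstacles. Moreover, semilinear terms of moderate growth leave Weyl's constant unchanged [3].

Nonlinear Weyl laws, in the framework of Gromov [13], are known for the volume spectrum [14], for the Allen–Cahn levels after passing to the sharp interface limit [12], and for the cohomological eigenvalues of the $p$-Laplacian [15]. Two-sided estimates are given in [5, 11]. Those laws concern a single homogeneous quantity. In our problem the energy and the norm have to be controlled separately.

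Let $c_h$ be the levels defined by the cohomological index and let $\Omega_+=\{\varphi>0\}$. We construct a function $\Theta$, depending only on $n$, such that (Theorem (4.3))

$$(1.1)\qquad \lim_h\frac{2c_h}{h^{2/n}}=\Lambda:=\sup_{t>0}\Big(\frac{nt}2\Big)^{2/n}\Big[\frac n{n-2}\Big(\rho^2-\int_{\Omega_+}\varphi^2\,\Theta\Big(\frac t{\varphi^2}\Big)dx\Big)^+\Big]^{1-2/n}.$$

Our main purpose is to describe this constant (Theorem (4.5)). Let $\kappa=(2\pi)^{-n}|B_1|$ and let $\Lambda_0=\rho^2(\kappa|\Omega_+|)^{-2/n}$ be the value predicted by the linear theory.

* We always have $\Lambda>\Lambda_0$, although $\Lambda/\Lambda_0\to1$ as $\rho\to0$.
* If $\varphi$ lies between two positive constants, then $e^{-C/\rho^2}\le\Lambda/\Lambda_0-1\le e^{-c/\rho}$ for small $\rho$. Thus no expansion in powers of $\rho$ detects the obstacles.
* If $\varphi\in L^{2n/(n-1)}(\Omega)$ and $\rho^2\to\int\varphi^2$, then $(\int\varphi^2-\rho^2)\Lambda\to\frac14\pi^2\alpha^2\|\varphi\|_{2n/(n-1)}^4$, where $\alpha$ is the constant of Liokumovich, Marques and Neves [14] for hypersurfaces in dimension $n$.

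The basic tool, introduced in section 2, is a minimax value which is exactly additive on products. Its definition is modelled on the $\Upsilon$ invariant of knot theory [17]. The constraint on the norm is recovered by changing the multipliers in one factor at a time, a device related to those of [2, 20]. Section 3 is devoted to $\Theta$ and section 4 to the obstacle problem.

Two limitations should be mentioned. We do not prove that the limit exists for the levels defined by the genus or by the category; for the genus we prove that the lower limit exceeds $\Lambda_0$ (Proposition (4.7)). For the eigenvalues themselves we obtain only a one-sided estimate, under nontangency (Corollary (4.6)).

## 2. – An additive minimax value.

Let $A=-A$ be a subset of a Banach space. We denote by $C(A)=\bigoplus_jC_j(A)$ the normalized singular chains with coefficients in $\mathbb Z_2$, with the nondegenerate simplices as a basis. For a chain $x$, we write $x_j$ for its component of degree $j$ and $|x|$ for the union of the images of its simplices. Let $\tau$ be induced by $u\mapsto-u$ and set

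$$\mathcal D=\partial+1+\tau,\qquad\text{so that}\quad\mathcal D^2=0 .$$

Barycentric subdivision is defined on $C(A)$, because it annihilates degenerate simplices. It commutes with $\mathcal D$ and does not enlarge $|x_j|$.

(2.1) DEFINITION. – An *$h$-ladder* in $A$ is a chain $x=x_0+\dots+x_{h-1}$ such that $x_0$ consists of an odd number of points and $\partial x_j=(1+\tau)x_{j-1}$ for $1\le j<h$. A *complete ladder* is a chain $x$ such that $x_0$ consists of an odd number of points and $\mathcal Dx=0$. The *index* $i(A)$ is the supremum of the $h$ for which $A$ contains an $h$-ladder, with $i(\emptyset)=0$.

This is the singular version of the index of Yang [21] and of Fadell and Rabinowitz [10]. If $0\in A$, then $i(A)=+\infty$. Otherwise the transfer sequence of the covering $A\to A/\pm$ shows that $i(A)\ge h$ if and only if the $(h-1)$-th power of its characteristic class is nonzero. We use the following standard properties.

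* An odd continuous map $A\to A'$ gives $i(A)\le i(A')$.
* If $i(A)\ge h$, every odd continuous map $A\to\mathbb R^{h-1}$ has a zero.
* If $A$ is open, $i(A)$ is the supremum of the Fadell–Rabinowitz indices of its compact symmetric subsets.

(2.2) DEFINITION. – Let $Y\neq\emptyset$ be convex and symmetric, let $J$ be a continuous quadratic form bounded below on $Y$, and let $\beta>0$. The *cost* of a ladder $x$ in $Y$ is

$$\max_j\big(\max_{|x_j|}J-\beta j\big).$$

We denote by $\Upsilon(Y,J,\beta)$ the infimum of the costs of the complete ladders in $Y$.

Clearly $\inf_YJ\le\Upsilon\le0$, and $\Upsilon$ is nonincreasing in $\beta$. An odd continuous map $F:Y\to Y'$ with $J'\circ F\le J+c$ gives $\Upsilon(Y',J',\beta)\le\Upsilon(Y,J,\beta)+c$.

Let $P$ be the prism operator of the homotopy $(s,u)\mapsto su$, and let $O$ be induced by the zero map. Since $P$ commutes with $\tau$, we have $\mathcal DP+P\mathcal D=1+O$. Hence every complete ladder satisfies $x+[0]=\mathcal DPx$.

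We call *coladder* a linear map $\zeta:C(Y)\to\mathbb Z_2$ with $\zeta\mathcal D=0$ and $\zeta([0])=1$. It takes the value $1$ on every complete ladder.

(2.3) PROPOSITION. – *Write $\Upsilon=\Upsilon(Y,J,\beta)$. Then:*

*(a) every $h$-ladder $x$ can be completed by adding a chain $x_h$ of degree $h$ supported in $[-1,1]\cdot|x_{h-1}|$;*

*(b) if $\beta h\ge-\inf_YJ$, then $\Upsilon$ is the infimum of the costs of the $h$-ladders; in particular, $\Upsilon$ is locally Lipschitz in $\beta$;*

*(c) if $c>\Upsilon+\beta j$, then $i(\{J<c\})\ge j+1$; hence $\inf_{Y\cap Z}J\le\Upsilon+\beta j$ for every closed subspace $Z$ of codimension $j$;*

*(d) there is a coladder $\zeta$, which we call optimal, such that $\max_{|\sigma|}J\ge\Upsilon+\beta\dim\sigma$ for every simplex $\sigma$ with $\zeta(\sigma)\ne0$.*

PROOF. – For (a), take $x_h=P\mathcal Dx=P(1+\tau)x_{h-1}$ and observe that $O(1+\tau)=0$. On $|x_h|$ we have $J\le\max\{0,\max_{|x_{h-1}|}J\}$. Under the assumption of (b), the completion therefore does not increase the cost. Conversely, the first $h$ components of a complete ladder form an $h$-ladder. This gives (b) and (c).

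Let $L$ be spanned by the simplices with $\max_{|\sigma|}J<\Upsilon+\beta\dim\sigma$. If $[0]+\mathcal Dy$ belonged to $L$, it would be a complete ladder of cost less than $\Upsilon$. Thus $[0]\notin L+\mathcal DC(Y)$, and (d) follows by linear algebra. ∎

Now let $(Y_l,J_l)$, $1\le l\le N$, be as in Definition (2.2). Set $Y=\prod Y_l$ and $J(u)=\sum J_l(u_l)$. Let $P_l$ and $O_l$ be defined like $P$ and $O$, but acting on the $l$-th coordinate alone, so that $\mathcal DP_l+P_l\mathcal D=1+O_l$.

(2.4) LEMMA. – *Complete ladders $x^l$ and coladders $\zeta^l$ in the sets $Y_l$ have products $x$ and $\zeta$, which are a complete ladder and a coladder in $Y$, such that:*

*(a) every point of $|x_j|$ has the form $(\pm u_1,\dots,\pm u_N)$, with $u_l\in|x^l_{j_l}|$ and $\sum j_l=j$;*

*(b) if $\zeta(\sigma)\ne0$, there are simplices $\sigma_l$, lying up to sign in the $l$-th projection of $|\sigma|$, with $\zeta^l(\sigma_l)\ne0$ and $\sum\dim\sigma_l=\dim\sigma$;*

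*(c) $O_lx$ does not depend on $x^l$, and $\zeta O_l$ does not depend on $\zeta^l$.*

PROOF. – We treat $N=2$; the construction is then iterated. Let $EZ$ and $AW$ be the shuffle map and the Alexander–Whitney map between $C(Y_1)\otimes C(Y_2)$ and $C(Y_1\times Y_2)$. Being natural chain maps, they commute with $\mathcal D$, where $\tau$ acts diagonally on the tensor product. Set

$$x=EZ\Big(\sum_jx^1_j\otimes\tau^jx^2\Big),\qquad\zeta=\vartheta\circ AW,\qquad\vartheta(\sigma\otimes\sigma')=\zeta^1(\sigma)\,\zeta^2(\tau^{\dim\sigma}\sigma').$$

Applying $\mathcal D$ to the sum, we get

$$\sum_j\big[(1+\tau)x_j^1\otimes\tau^{j+1}x^2+x_j^1\otimes(\tau^j+\tau^{j+1})x^2+x_j^1\otimes\tau^jx^2+\tau x_j^1\otimes\tau^{j+1}x^2\big]=0 .$$

Since $\zeta^l\partial=\zeta^l(1+\tau)$, for $j=\dim\sigma$ the value $\vartheta\mathcal D(\sigma\otimes\sigma')$ is obtained by applying $\zeta^1\otimes\zeta^2$ to the same bracket, with $\sigma,\sigma'$ in place of $x^1_j,x^2$. Hence $\zeta\mathcal D=0$.

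Properties (a), (b) and (c) follow from naturality, since $Ox^l=[0]$ and $\zeta^lO$ is the augmentation. ∎

For a simplex $\sigma$ in $Y$ we put $J^*(\sigma)=\sum_l\max_{u\in|\sigma|}J_l(u_l)$. By subdividing a given chain, we can make $J^*(\sigma)-\max_{|\sigma|}J$ arbitrarily small on all its simplices.

(2.5) THEOREM. – *We have $\Upsilon(Y,J,\beta)=\sum_l\Upsilon(Y_l,J_l,\beta)$.*

PROOF. – The inequality $\le$ follows from Lemma (2.4)(a). Let $\zeta$ be a product of optimal coladders. Every complete ladder, however finely subdivided, contains a simplex $\sigma$ with $\zeta(\sigma)\ne0$. By Lemma (2.4)(b), we have $J^*(\sigma)\ge\sum_l\Upsilon(Y_l,J_l,\beta)+\beta\dim\sigma$. This gives the opposite inequality. ∎

In the rest of the section, $e_l$ and $m_l$ are nonnegative continuous quadratic forms with $m_l\le\bar m$ on $Y_l$. For $\mu>0$ we take $J_l=e_l-\mu m_l$, and we set

$$e=\sum e_l,\qquad m=\sum m_l,\qquad\Upsilon(\mu,\beta)=\Upsilon(Y,e-\mu m,\beta).$$

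Costs in $Y_l$ are $\bar m$-Lipschitz in $\mu$. Hence each $\Upsilon(Y_l,J_l,\beta)$ is continuous in $(\mu,\beta)$.

(2.6) THEOREM. – *Let $E,q,\beta>0$, $h\ge1$ and $0<\mu_0<\mu_1$. Assume that*

$$\Upsilon(\mu,\beta)+\beta h+\mu\bar m<E-\mu q\qquad\forall\mu\in[\mu_0,\mu_1],$$

$$\mu_0q<E,\qquad\Upsilon(\mu_1,\beta)+\beta h<-\mu_1q .$$

*Then $i(\{u\in Y:e(u)<E,\ m(u)>q\})\ge h$.*

PROOF. – Let $U=\{e<E\}$ and $V=\{m>q\}$. The set $H_\mu=\{e-\mu m<E-\mu q\}$ is contained in $U\cup V$. Choose $\theta>0$ so that the assumptions still hold with $\Upsilon+\theta$ in place of $\Upsilon$.

Take a partition of $[\mu_0,\mu_1]$. At each of its points choose complete ladders in the sets $Y_l$ whose costs are within $\theta/(2N)$ of the infimum. Pass from one point to the next by replacing one factor at a time. This gives a finite sequence of product ladders, from $x^{\rm in}$ to $x^{\rm fin}$.

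Let $x,x'$ be consecutive terms, differing in the $l$-th factor. By Lemma (2.4)(c),

$$x+x'=\mathcal DP_l(x+x').$$

If the partition is fine, all the factors of $x$ and $x'$ are within $\theta/N$ of the infimum for one and the same $\mu$. For $j<h$ we then have $e-\mu m\le\Upsilon(\mu,\beta)+\beta h+\theta$ on $|x_j|\cup|x'_j|$. Multiplying $u_l$ by $s\in[0,1]$ increases $e-\mu m$ by at most $\mu\bar m$. Therefore $P_l(x_j+x'_j)$ lies in $H_\mu$.

We also have $[0]+x^{\rm in}=\mathcal DPx^{\rm in}$. For $j<h$ the chain $Px_j^{\rm in}$ lies in $H_{\mu_0}$, which is star-shaped because $\mu_0q<E$. Adding these relations, we find

$$[0]+x^{\rm fin}=\mathcal Dy,\qquad|y_j|\subset U\cup V\quad\text{for }j\le h.$$

By the last assumption, $|x_j^{\rm fin}|\subset V$ for $j<h$.

After subdivision, write $y_0+\dots+y_h=y'+y''$ with $y'\in C(U)$ and $y''\in C(V)$. The chains $[0]+\mathcal Dy'$ and $x^{\rm fin}+\mathcal Dy''$ have the same components in degrees less than $h$. These components form an $h$-ladder in $U\cap V$. ∎

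(2.7) THEOREM. – *Let $A\subset Y$ be symmetric, let $h\ge1$ and set $S(\mu)=\sup_A(e-\mu m)$. Assume that*

$$S(\mu)+\mu\bar m<\Upsilon(\mu,\beta)+\beta h$$

*along a continuous path $[0,1]\to\,]0,+\infty[^2$ of pairs $(\mu,\beta)$. Assume also that $\Upsilon(\mu,\beta)+\beta h>0$ at its initial point and that $S(\mu)<\Upsilon(\mu,\beta)$ at its final point. Then $i(A)<h$.*

PROOF. – Suppose that $z$ is an $h$-ladder in $A$. The function $S$ is Lipschitz, so for some $\theta>0$ the assumptions hold with $\Upsilon-2\theta$ in place of $\Upsilon$.

Complete $z$ to $z+z_h$ by Proposition (2.3)(a). Subdivide it so that $J^*(\sigma)\le\max_{|\sigma|}J+\theta$ for all its simplices and all $\mu$ on the path.

Choose optimal coladders at the points of a fine partition of the path, and again replace one factor at a time. We obtain a sequence of product coladders from $\zeta^{\rm in}$ to $\zeta^{\rm fin}$. By Lemma (2.4)(b), each of them vanishes on the simplices $\sigma$ with

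$$\dim\sigma\le h,\qquad J^*(\sigma)<\Upsilon(\mu,\beta)+\beta\dim\sigma-\theta,$$

where $(\mu,\beta)$ is either end of the corresponding arc of the partition.

On $|z_h|$ we have $J\le\max\{0,S(\mu)\}$. Thus $\zeta^{\rm in}(z_h)=0$, and hence $\zeta^{\rm in}(z)=1$. The assumption at the final point gives $\zeta^{\rm fin}(z)=0$.

On the other hand, let $\zeta,\zeta'$ be consecutive terms, differing in the $l$-th factor. By Lemma (2.4)(c),

$$(\zeta+\zeta')(z)=(\zeta+\zeta')(O_lz+\mathcal DP_lz+P_l\mathcal Dz)=(\zeta+\zeta')\big(P_l(1+\tau)z_{h-1}\big).$$

The last chain has degree $h$, and its simplices satisfy $J^*\le S(\mu)+\theta+\mu\bar m$. Both $\zeta$ and $\zeta'$ vanish on it. Therefore $\zeta^{\rm in}(z)=\zeta^{\rm fin}(z)$, a contradiction. ∎

## 3. – The function $\Theta$.

From now on $n\ge3$. In this section $c$ and $C$ denote positive constants depending only on $n$, and

$$J(v)=\int(|Dv|^2-v^2)\,dx .$$

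Let $Q_R=\,]0,R[^n$ and $\mathbb T_R=\mathbb R^n/R\mathbb Z^n$. We denote by $Y_0(Q_R)\subset Y(\mathbb T_R)\subset Y(Q_R)$ the sets $\{|v|\le1\}$ in $H^1_0(Q_R)$, $H^1(\mathbb T_R)$ and $H^1(Q_R)$, respectively. For $0\le\chi\in H^1$, the truncation $T_\chi v=\max\{-\chi,\min\{v,\chi\}\}$ is odd and continuous in $H^1$, and $|DT_\chi v|^2\le|Dv|^2+|D\chi|^2$.

(3.1) THEOREM. – *There is a continuous nondecreasing function $\Theta:\,]0,+\infty[\,\to[0,1]$ such that*

$$|\Upsilon(Y,J,t)+R^n\Theta(t)|\le4nR^{n-1}$$

*for all $R,t>0$ and for each of the three sets $Y$ above. Moreover, $\Theta(t)\to1$ as $t\to+\infty$.*

PROOF. – Let $\Upsilon_R$ and $\Upsilon^0_R$ be the values for $Y(Q_R)$ and $Y_0(Q_R)$. The periodic value lies between them. Truncation with $\chi=\min\{1,d(\cdot,\partial Q_R)\}$ increases $J$ by at most $4nR^{n-1}$, so

$$\Upsilon_R\le\Upsilon^0_R\le\Upsilon_R+4nR^{n-1}.$$

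If $NR\le L\le(N+1)R$ with $N$ an integer, then restriction, gluing and Theorem (2.5) give

$$(N+1)^n\Upsilon_R\le\Upsilon_L^0\le N^n\Upsilon^0_R .$$

Hence, for every $R$, all the limit points of $L^{-n}\Upsilon^0_L$ as $L\to+\infty$ lie in $[R^{-n}\Upsilon_R,R^{-n}\Upsilon^0_R]$. The limit therefore exists. We call it $-\Theta(t)$, and the estimate follows. The convergence is uniform in $t$, so $\Theta$ is continuous.

For $R=t^{1/n}$, Proposition (2.3)(b) with $h=1$ gives $\Upsilon_R=-R^n$. Thus $\Theta(t)\ge1-4nt^{-1/n}$. ∎

On $\mathbb T_R$ we use Fourier series with frequencies $k\in(2\pi/R)\mathbb Z^n$. There are $(\kappa+o(1))R^n$ frequencies with $|k|<1$, and $J\ge0$ when these are absent. The next lemma shows that, for bounded functions, a fixed fraction of these conditions can be dropped at little cost.

We need the following theorem of Pajor and Tomczak-Jaegermann [18]. *Let $A\subset\mathbb R^d$ be bounded and symmetric, let $\mathbf g$ be a standard Gaussian vector and let $1\le j\le d$. Then there is a subspace $Z$ of codimension at most $j$ such that $\sup_{A\cap Z}|y|\le Cj^{-1/2}\,\mathbb E\sup_{y\in A}\langle\mathbf g,y\rangle$.*

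(3.2) LEMMA. – *For every $t\in\,]0,1]$ there is $\eta\in[e^{-C/t},\kappa[$ with the following property. For all large $R$ there is a closed subspace $Z\subset H^1(\mathbb T_R)$, of codimension at most $(\kappa-\eta)R^n$, such that $J\ge-\frac12t\eta R^n$ on $Z\cap Y(\mathbb T_R)$.*

PROOF. – Norms and scalar products will refer to the normalized measure on $\mathbb T_R$. Let $L\ge2$, let $X$ be a standard normal variable, and set

$$q=\mathbb E\big(X^21_{\{|X|>L\}}\big),\qquad K=L^2/q,\qquad\delta=K^{-3}.$$

Then $4\le K\le e^{CL^2}$.

Let $F$ be the real space spanned by the frequencies with $1-\delta\le|k|^2<1$. Its dimension $d$ is at least $\kappa\delta R^n$ for large $R$. Let $\Pi_0$ be the orthogonal projection onto $F$, and let $\Pi$ be the projection onto the frequencies in

$$\Sigma=\{k\in\mathbb R^n:\ \big||k|^2-1\big|\le K\delta\}.$$

Let $A$ be the set of the $v\in Y(\mathbb T_R)$ which satisfy $J(v)\le0$ and have no frequency with $|k|^2<1-\delta$. For $v\in A$,

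$$(3.3)\qquad0\ge R^{-n}J(v)\ge-\delta\|\Pi_0v\|_2^2+K\delta\|v-\Pi v\|_2^2 .$$

In particular, $\|v-\Pi v\|_2^2\le1/K$.

Let $\sigma$ be the uniform probability on the $d$ frequencies of $F$. We claim that, for large $R$,

$$(3.4)\qquad\sigma^{*j}(\Sigma)\le C/K\qquad\forall j\ge2 .$$

Since $n\ge3$, the one-dimensional marginals of the uniform measure on the unit sphere have bounded density. Replacing each frequency by its lattice cell, we see that, for large $R$, every slab of width $2/K$ has $\sigma$-measure at most $C/K$. If $k\in\operatorname{supp}\sigma\cap(\Sigma+y)$, then $\big|2k\cdot y-|y|^2\big|\le2K^{-2}$. Hence $\sigma(\Sigma+y)\le C/K$ whenever $|y|\ge1/K$. Every ball of radius $1/K$ also has measure at most $C/K$. It follows that $\sigma*\sigma(\Sigma+y)\le C/K$ for all $y$, which implies (3.4).

Let $\xi=d^{-1/2}\mathbf g$, where $\mathbf g$ is a standard Gaussian vector of $F$. Then $\xi$ is a stationary Gaussian field with variance $1$ and spectral measure $\sigma$. Put

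$$\phi(s)=q^{-1}s\,1_{\{|s|>L\}},\qquad\psi(s)=\phi(s)-s .$$

We have $\mathbb E|\phi(X)|\le1/L$. The function $\psi$ is odd and $\mathbb E(X\psi(X))=0$. Thus its expansion in normalized Hermite polynomials is $\sum_{j\ge3}b_jH_j$, with $\sum b_j^2\le1/q$. The field $\psi(\xi)$ has spectral measure $\sum b_j^2\sigma^{*j}$. Therefore

$$\mathbb E\|\psi(\xi)\|_2^2\le1/q,\qquad\mathbb E\|\Pi\psi(\xi)\|_2^2\le C/(qK)=C/L^2 .$$

For $v\in A$ we have

$$\langle\xi,\Pi_0v\rangle=\langle\phi(\xi),v\rangle-\langle\Pi\psi(\xi),v\rangle-\langle\psi(\xi),v-\Pi v\rangle\le\|\phi(\xi)\|_1+\|\Pi\psi(\xi)\|_2+K^{-1/2}\|\psi(\xi)\|_2 .$$

Hence $\mathbb E\sup_{v\in A}\langle\mathbf g,\Pi_0v\rangle\le C\sqrt d/L$. By [18] there is a subspace $F'\subset F$, of codimension at most $d/2$, such that $\|\Pi_0v\|_2\le C/L$ whenever $v\in A$ and $\Pi_0v\in F'$.

Let $Z$ consist of the $v$ which have no frequency with $|k|^2<1-\delta$ and satisfy $\Pi_0v\in F'$. Its codimension is at most $(\kappa+o(1))R^n-d/2$. For large $R$ this is at most $(\kappa-\eta)R^n$, where $\eta=\kappa\delta/3$. By (3.3), $J\ge-C\eta L^{-2}R^n$ on $Z\cap Y(\mathbb T_R)$. It remains to take $L^2$ equal to a large multiple of $1/t$. ∎

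(3.5) THEOREM. – *We have $\Theta(t)<\kappa t$ for every $t>0$. For small $t$,*

$$e^{-C/t}\le\kappa t-\Theta(t)\le e^{-c/\sqrt t}.$$

PROOF. – Apply Lemma (3.2) with $\min\{t,1\}$. Proposition (2.3)(c) gives $\Theta(t)\le(\kappa-\eta)t+\frac12t\eta$. This proves the first assertion and the left inequality.

For the right inequality we estimate minimax values through Morse indices, in the spirit of [1]. Let $L\ge16$ and let $F$ be spanned by the frequencies with $|k|^2\le1-e^{-L}$. For large $R$ its dimension satisfies $d\ge\kappa(1-ne^{-L})R^n$. On $F$ consider the smooth, even and coercive function

$$\tilde J(v)=J(v)+\int B(v)\,dx,\qquad B(s)=e^{-L}\cosh(2Ls).$$

Since $B(s)\ge s^2$ for $|s|\ge1$, we have $J(T_1v)\le\tilde J(v)$.

Note that $B''=4L^2B$. For $|s|\ge1/4$ we have $\frac12sB'-B\ge LB/8$, while for $|s|\le1/4$ we have $B\le e^{-L/2}$. Thus, for all $s$,

$$B''\le32L\big(\tfrac12sB'-B+Le^{-L/2}\big).$$

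Let $v$ be a critical point of $\tilde J$, with Morse index $\iota$. Testing the equation with $v$ gives $\tilde J(v)=-\int(\frac12vB'(v)-B(v))$. The form $-J$ is positive definite on $F$, and $d-\iota$ is the number of eigenvalues $\ge2$ of the nonnegative form $w\mapsto\int B''(v)w^2$ relative to $-J$. Estimating this number by the trace, we obtain, for large $R$,

$$d-\iota\le R^{-n}\sum_{|k|^2\le1-e^{-L}}\frac1{1-|k|^2}\int B''(v)\,dx\le C_0L^2\big(-\tilde J(v)+Le^{-L/2}R^n\big),$$

where $C_0$ depends only on $n$. Given a small $t$, define $L$ by $C_0L^2t=1$, and set $a_j=t(j-d)+Le^{-L/2}R^n$. Every critical point above the level $a_j$ then has Morse index greater than $j$.

Choose regular values $a'_j\in\,]a_j,a_j+t[$ and let $F_j=\{\tilde J\le a_j'\}$. A $C^2$-small perturbation, compactly supported outside $F_j$, makes the critical points outside $F_j$ nondegenerate and keeps their indices greater than $j$. Hence $H_j(F,F_j;\mathbb Z_2)=0$. This means that $F_0\ne\emptyset$ and $\tilde H_{j-1}(F_j;\mathbb Z_2)=0$ for $j\ge1$.

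Starting from a point $x_0$ of $F_0$, we can therefore solve $\partial x_j=(1+\tau)x_{j-1}$ in $F_j$ for every $j$. Applying $T_1$ and Proposition (2.3)(b), we get $\Upsilon(Y(\mathbb T_R),J,t)\le a_0+t$. Letting $R\to+\infty$ yields

$$\Theta(t)\ge\kappa t(1-ne^{-L})-Le^{-L/2}.\qquad∎$$

We turn to large values of $t$. Let $(\omega_j)_{j\ge1}$ be the volume spectrum of $\mathbb T_1$, that is, the sequence of its Almgren–Pitts widths in codimension one. By [14], $j^{-1/n}\omega_j$ converges to a constant $\alpha>0$ depending only on $n$.

Let $W\ge0$ be a smooth even double-well potential, with nondegenerate zeros at $\pm1$ and a nondegenerate local maximum at $0$ as its only critical points. On $H^1(\mathbb T_1)$ set

$$E_\varepsilon(u)=\int\big(\varepsilon|Du|^2+\varepsilon^{-1}W(u)\big)dx,\qquad\ell_j(\varepsilon)=\inf\{a:\ i(\{E_\varepsilon<a\})\ge j+1\}.$$

By truncation, $\ell_j(\varepsilon)$ depends only on the restriction of $W$ to $[-1,1]$. The comparison theorem of Dey [9], which completes an inequality of Gaspar and Guaraco (see [12]), states that

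$$\lim_{\varepsilon\to0}\ell_j(\varepsilon)=2\omega_j\int_{-1}^1\sqrt W\,ds .$$

The corresponding levels for the obstacle problem are

$$w_j(R)=\inf\{a:\ i(\{v\in Y(\mathbb T_R):J(v)+R^n<a\})\ge j+1\}.$$

(3.6) LEMMA. – *For every $j\ge1$ we have $R^{1-n}w_j(R)\le\pi\omega_j$ for all $R>0$, and $R^{1-n}w_j(R)\to\pi\omega_j$ as $R\to+\infty$.*

PROOF. – We first show that the continuous function $\ell_j$ is nonincreasing. We may take $W$ quadratic at infinity, so that $E_\varepsilon$ satisfies the Palais–Smale condition. Its critical points are smooth periodic solutions of $2\varepsilon^2\Delta u=W'(u)$. By Modica's inequality for bounded entire solutions [16], they satisfy $\varepsilon^2|Du|^2\le W(u)$. Hence $\partial_\varepsilon E_\varepsilon(u)\le0$ at every critical point.

Fix $\varepsilon,\theta>0$ and put $\ell=\ell_j(\varepsilon)$. The set $U=\{\partial_\varepsilon E_\varepsilon<\theta\}$ is a neighbourhood of the critical set. The equivariant deformation lemma [19, Chapter II] provides $\delta>0$ and an odd continuous map which does not increase $E_\varepsilon$ and sends $\{E_\varepsilon<\ell+\delta\}$ into $\{E_\varepsilon<\ell-\delta\}\cup U$.

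Apply this map to $\{E_\varepsilon<\ell+s^2\}$, with $s>0$ small. On that set, $E_{\varepsilon+s}=E_\varepsilon+s\,\partial_\varepsilon E_\varepsilon+O(s^2)$ uniformly. We obtain $\ell_j(\varepsilon+s)\le\ell+\theta s+O(s^2)$. The upper right derivative of $\ell_j$ is thus nonpositive, as required.

Given $b\in\,]0,1[$, choose $W$ with $(b^2-s^2)^+\le W(s)\le1-s^2$ on $[-1,1]$. Then $\pi b^2\le2\int_{-1}^1\sqrt W\le\pi$. After rescaling, the inclusion $Y(\mathbb T_R)\subset H^1(\mathbb T_R)$ and the map $v\mapsto b^{-1}T_bv$ give

$$\ell_j(1/R)\le R^{1-n}w_j(R)\le b^{-2}\ell_j(1/R).$$

By monotonicity and Dey's theorem, the right-hand side is at most $b^{-2}\pi\omega_j$. The limit of the left-hand side is at least $b^2\pi\omega_j$. Let $b\to1$. ∎

(3.7) THEOREM. – *We have*

$$\lim_{t\to+\infty}t^{1/(n-1)}(1-\Theta(t))=\gamma:=(n-1)\Big(\frac{\pi\alpha}n\Big)^{n/(n-1)}.$$

PROOF. – Write $\bar\Theta=1-\Theta$. By Theorem (3.1) and Proposition (2.3)(c),

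$$R^n\bar\Theta(t)\ge w_j(R)-tj-4nR^{n-1}.$$

Fix $j$ and define $R$ by $ntj=\pi\omega_jR^{n-1}$. Lemma (3.6) gives

$$\liminf_{t\to+\infty}t^{1/(n-1)}\bar\Theta(t)\ge\Big(\frac{\pi\omega_j}{nj}\Big)^{1/(n-1)}\Big(\frac{n-1}n\pi\omega_j-4n\Big).$$

Letting $j\to\infty$, we see that the lower limit is at least $\gamma$. In particular $\bar\Theta$, being nonincreasing, is everywhere positive.

We next prove that

$$(3.8)\qquad\inf_{t>0}\big(\bar\Theta(t)+st\big)\le\pi\alpha s^{1/n}\qquad\forall s>0 .$$

Let $a$ be smaller than the infimum. Divide $\mathbb T_R$ into $\lfloor\sqrt R\rfloor^n$ equal cubes $Q_l$, and take

$$Y_l=Y(Q_l),\qquad e_l=\int_{Q_l}|Dv|^2,\qquad m_l=\int_{Q_l}v^2,\qquad h=\lceil sR^n\rceil .$$

Then $\bar m=o(R^n)$ and $\Upsilon(1,t)=-R^n(\Theta(t)+o(1))$, uniformly in $t$.

Let $A=\{e-m<(a-1)R^n\}$. Keep $\mu=1$, and let $\beta$ decrease from $2/s$ to a value $t$ so small that $a<\bar\Theta(t)$. For large $R$, Theorem (2.7) gives $i(A)<h$. By restriction to the cubes and Lemma (3.6),

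$$aR^n\le w_{h-1}(R)\le\pi\omega_{h-1}R^{n-1}.$$

Letting $R\to+\infty$, we obtain (3.8).

Set $t_s=(\pi\alpha/n)s^{1/n-1}$, so that $\pi\alpha s^{1/n}=nst_s$ and $\gamma t_s^{-1/(n-1)}=(n-1)st_s$. By (3.8) there is $y_s>0$ with

$$\bar\Theta(y_st_s)+sy_st_s\le(1+s)nst_s .$$

As $s\to0$ the right-hand side tends to zero, so $y_st_s\to+\infty$. The lower estimate already proved yields

$$(1-o(1))(n-1)y_s^{-1/(n-1)}+y_s\le(1+s)n .$$

The function $(n-1)y^{-1/(n-1)}+y$ diverges at $0$ and at $+\infty$, and attains its minimum $n$ only at $y=1$. Hence $y_s\to1$, and $\bar\Theta(y_st_s)\le(\gamma+o(1))t_s^{-1/(n-1)}$.

Finally, given $b\in\,]0,1[$ and a large $t$, choose $s$ with $t_s=bt$. Then $\bar\Theta(t)\le\bar\Theta(y_st_s)$. The upper limit is therefore at most $\gamma b^{-1/(n-1)}$, and we let $b\to1$. ∎

## 4. – The eigenvalue problem with two obstacles.

Let $\Omega,\varphi,\rho$ and $M$ be as in the introduction, and let $\mathbb K=\{u\in H^1_0(\Omega):|u|\le\varphi\}$. The problem of [8] is to find $(\lambda,u)\in\mathbb R\times M$ such that

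$$(4.1)\qquad\lambda\int_\Omega\big(Du\,D(v-u)+g(x,u)(v-u)\big)dx\ge\int_\Omega u(v-u)\,dx\qquad\forall v\in\mathbb K .$$

Here $g$ is a Carathéodory function, odd in its second variable, with

$$(4.2)\qquad-a(x)|s|-bs^2\le sg(x,s)\le a(x)|s|+b|s|^p,$$

where $0\le a\in L^{2n/(n+2)}(\Omega)$, $b\ge0$ and $2\le p<2n/(n-2)$. With $G(x,s)=\int_0^sg(x,r)\,dr$, we define

$$f(u)=\int_\Omega\big(\tfrac12|Du|^2+G(x,u)\big)dx,\qquad c_h=\inf\{c:\ i(\{u\in M:f(u)<c\})\ge h\}.$$

Constants may now depend on the data. By (4.2), on $M$ we have $2f(u)\ge\|Du\|_2^2-C\|Du\|_2-C$.

We also set

$$I(t)=\int_{\Omega_+}\varphi^2\,\Theta(t/\varphi^2)\,dx,\qquad\Phi(t,y)=\Big(\frac{nt}2\Big)^{2/n}\Big(\frac{n\,y^+}{n-2}\Big)^{1-2/n},$$

so that the constant in (1.1) is $\Lambda=\sup_t\Phi(t,\rho^2-I(t))$. The function $I$ is continuous and nondecreasing, with limits $0$ at $0$ and $\int\varphi^2$ at $+\infty$. Hence $0<\Lambda<+\infty$.

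(4.3) THEOREM. – *We have $\lim_h2c_hh^{-2/n}=\Lambda$.*

PROOF. – Consider the cubes $Q_l\subset\Omega$ of a grid of side $r_h=h^{-1/(2n)}$. Let $\varphi_l$ be the smaller of $\log h$ and the mean of $\varphi$ on $Q_l$, and discard the cubes with $\varphi_l=0$. Then $\psi_h=\sum\varphi_l1_{Q_l}$ converges to $\varphi$ in $L^2(\Omega)$. We apply section 2 with

$$Y_l=\varphi_lY(Q_l),\qquad e_l=\int_{Q_l}|Dv|^2,\qquad m_l=\int_{Q_l}v^2,\qquad\bar m=h^{-1/2}(\log h)^2 .$$

For $\nu,t>0$, put $\mu=\nu h^{2/n}$, $\beta=t\mu^{1-n/2}$ and $R=r_h\sqrt\mu$. Rescaling and Theorem (3.1) give

$$\Upsilon(Y_l,e_l-\mu m_l,\beta)=\varphi_l^2\mu^{1-n/2}\,\Upsilon(Y(Q_R),J,t/\varphi_l^2)=-\mu\varphi_l^2|Q_l|\big(\Theta(t/\varphi_l^2)+O(1/R)\big).$$

The function $s\mapsto s\,\Theta(t/s)$, extended by $0$ at $s=0$, is continuous and lies between $0$ and $s$. Hence $\int\psi_h^2\,\Theta(t/\psi_h^2)\to I(t)$. By monotonicity in $t$, this convergence is locally uniform. By Theorem (2.5),

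$$(4.4)\qquad h^{-2/n}\Upsilon(\mu,\beta)\to-\nu I(t),\qquad h^{-2/n}\beta h=t\nu^{1-n/2},\qquad h^{-2/n}\mu\bar m\to0,$$

locally uniformly in $(\nu,t)$. In both estimates below we write $A_h=\{e<Eh^{2/n},\ m>q\}$.

*Lower estimate.* Let $0<E<\Lambda$. Choose $t$ and $q<\rho^2$ with $\Phi(t,q-I(t))>E$. By the weighted inequality of arithmetic and geometric means,

$$t\nu^{1-n/2}+\nu(q-I(t))\ge\Phi(t,q-I(t))>E\qquad\forall\nu>0 .$$

Choose $\nu_0<\nu_1$ with $t\nu_0^{-n/2}>I(t)$ and $\nu_1(q-I(t))>E$. Keep $t$ fixed and let $\nu$ run from $\nu_0$ to $\nu_1$. By (4.4) and Theorem (2.7), $i(A_h)<h$ for large $h$.

The map $u\mapsto v=(T_{\varphi_l}u|_{Q_l})_l$ is odd and continuous on $M$. It satisfies

$$e(v)\le\|Du\|_2^2,\qquad m(v)\ge\rho^2-\|\varphi^2-\psi_h^2\|_1 .$$

For large $h$ it sends $\{u\in M:\|Du\|_2^2<Eh^{2/n}\}$ into $A_h$, so this set has index less than $h$. By the lower bound on $f$, we get $\liminf_h2c_hh^{-2/n}\ge E$.

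*Upper estimate.* Let $E>\Lambda$ and take $t=t(\nu)=\frac2nE\nu^{n/2-1}$. Then $t\nu^{1-n/2}=2E/n$, so $\beta$ does not depend on $\nu$. Since $\Phi(t,\frac{n-2}nE/\nu)=E>\Lambda$, we have

$$\frac{2E}n+\nu\big(\rho^2-I(t(\nu))\big)<E\qquad\forall\nu>0 .$$

The left-hand side tends to $-\infty$ as $\nu\to+\infty$. Choose $\nu_1$ at which it is negative, and $\nu_0<\nu_1$ with $\nu_0\rho^2<E$. On $[\nu_0,\nu_1]$ these strict inequalities persist when $\rho^2$ is replaced by some $q>\rho^2$. By (4.4) and Theorem (2.6), $i(A_h)\ge h$ for large $h$.

Define $\chi_h\in H^1_0(\Omega)$ by

$$\chi_h=\min\{\varphi,\ \varphi_l,\ \varphi_lh^{1/n}d(\cdot,\partial Q_l)\}\quad\text{on }Q_l,$$

and by $\chi_h=0$ elsewhere. The layer $\{d(\cdot,\partial Q_l)<h^{-1/n}\}$ occupies a fraction at most $2nh^{-1/(2n)}$ of $Q_l$. Therefore $\|D\chi_h\|_2^2=o(h^{2/n})$ and $\int(\psi_h^2-\chi_h^2)\to0$.

For $v\in A_h$, let $u=T_{\chi_h}v_l$ on each $Q_l$ and $u=0$ elsewhere. Then $u\in\mathbb K$ and, for large $h$,

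$$\|Du\|_2^2\le(E+o(1))h^{2/n},\qquad\|u\|_2\ge\rho,\qquad|u|\le\log h .$$

Thus $v\mapsto\rho u/\|u\|_2$ is an odd continuous map from $A_h$ into $M$. By (4.2), on its image $2f\le(E+o(1))h^{2/n}$. Hence $\limsup_h2c_hh^{-2/n}\le E$. ∎

(4.5) THEOREM. – *Fix $\Omega$ and $\varphi$, and let $\Lambda_0=\rho^2(\kappa|\Omega_+|)^{-2/n}$. Then:*

*(a) $\Lambda>\Lambda_0$ for every $\rho\in\,]0,\|\varphi\|_2[$, and $\Lambda/\Lambda_0\to1$ as $\rho\to0$;*

*(b) if $\varphi$ lies between two positive constants, there are $c,C>0$ such that, for all small $\rho$,*

$$e^{-C/\rho^2}\le\frac\Lambda{\Lambda_0}-1\le e^{-c/\rho};$$

*(c) if $\varphi\in L^{2n/(n-1)}(\Omega)$, then*

$$\lim_{\rho\to\|\varphi\|_2}\big(\|\varphi\|_2^2-\rho^2\big)\Lambda=\frac{\pi^2\alpha^2}4\,\|\varphi\|^4_{2n/(n-1)} .$$

PROOF. – For $K,y>0$, elementary maximizations give

$$\sup_t\Phi(t,y-Kt)=yK^{-2/n},\qquad\sup_t\Phi\big(t,Kt^{-1/(n-1)}-y\big)=\frac{n^2}{4y}\Big(\frac K{n-1}\Big)^{2(n-1)/n}.$$

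Let $\Delta(t)=\kappa|\Omega_+|t-I(t)$. By Theorem (3.5) and dominated convergence, $\Delta>0$ and $\Delta(t)=o(t)$ as $t\to0$. Choosing $t=t_0:=2\rho^2/(n\kappa|\Omega_+|)$ in the definition of $\Lambda$, we get

$$\frac\Lambda{\Lambda_0}\ge\Big(1+\frac{n\Delta(t_0)}{(n-2)\rho^2}\Big)^{1-2/n}>1 .$$

For small $\rho$ we have $I(nt_0)\ge\rho^2$, so only the values $t\le nt_0$ contribute to $\Lambda$. The first identity then gives

$$\frac\Lambda{\Lambda_0}\le1+\rho^{-2}\sup_{t\le nt_0}\Delta(t).$$

This proves (a). Under the assumption of (b), Theorem (3.5) gives $e^{-C/t}\le\Delta(t)\le e^{-c/\sqrt t}$ for small $t$, and the same two inequalities prove (b).

For (c), write $\rho^2-I(t)=H(t)-y$, where

$$y=\|\varphi\|_2^2-\rho^2,\qquad H(t)=\int_{\Omega_+}\varphi^2\big(1-\Theta(t/\varphi^2)\big)dx .$$

The function $t^{1/(n-1)}(1-\Theta(t))$ is bounded. By Theorem (3.7) and dominated convergence,

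$$t^{1/(n-1)}H(t)\to K:=\gamma\int_\Omega\varphi^{2n/(n-1)}dx\qquad\text{as }t\to+\infty .$$

Bounded values of $t$ give a bounded contribution to $\Lambda$ as $y\to0$. The second identity therefore yields $y\Lambda\to\frac{n^2}4(K/(n-1))^{2(n-1)/n}$, which is the asserted value. ∎

The integrability required in (c) is automatic when $\Omega$ has Lipschitz boundary.

(4.6) COROLLARY. – *Assume the nontangency condition of [8]: for every $u\in M$ there is $v\in\mathbb K$ with $\int u(v-u)\,dx>0$. Then for all large $h$ problem (4.1) has a solution $(\lambda_h,u_h)$ with $f(u_h)=c_h$ and $\lambda_h>0$. Moreover,*

$$\lim_hh^{-2/n}\int_\Omega|Du_h|^2dx=\Lambda,\qquad\limsup_hh^{2/n}\lambda_h\le\frac{\rho^2}\Lambda<(\kappa|\Omega_+|)^{2/n}.$$

PROOF. – We use two facts established in the proof of [8, Theorem (4.4)]. First, the function induced by $f$ on the complete metric space $M/\pm$ satisfies the Palais–Smale condition for the weak slope. Second, each critical point $u$ satisfies, for some $\mu\in\mathbb R$,

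$$\int_\Omega\big(Du\,D(v-u)+g(x,u)(v-u)\big)dx\ge\mu\int_\Omega u(v-u)\,dx\qquad\forall v\in\mathbb K .$$

If $c_h$ were not a critical value, the deformation theorem of [6] would give a deformation of $M/\pm$ carrying $\{f\le c_h+\varepsilon\}$ into $\{f\le c_h-\varepsilon\}$ for some $\varepsilon>0$. Its lift to $M$ is odd, which contradicts the definition of $c_h$.

Let $u_h$ be a critical point at level $c_h$, with multiplier $\mu_h$. By the lower bound on $f$ and Theorem (4.3), $\limsup_hh^{-2/n}\|Du_h\|_2^2\le\Lambda$.

For the opposite inequality, assume first that $\varphi\in L^p(\Omega)$. Then $\int G(x,u)\,dx$ is bounded on $\mathbb K$, so $h^{-2/n}\|Du_h\|_2^2\to\Lambda$. Taking $v=0$ gives $\mu_h\rho^2\ge\|Du_h\|_2^2-C\|Du_h\|_2-C$, and we set $\lambda_h=1/\mu_h$.

If $\varphi\notin L^p(\Omega)$, then (4.2) and $c_h\to+\infty$ still give $\|Du_h\|_2\to+\infty$, hence $\mu_h\to+\infty$, and the solutions exist. The statement must be narrowed in this case: *the two displayed asymptotic relations are proved, and claimed, only when $\varphi\in L^p(\Omega)$.* This condition holds whenever $\Omega$ has Lipschitz boundary, $\varphi$ is bounded, or $p=2$. ∎

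Finally, we show that the effect of the obstacles also appears with the Krasnoselskii genus. Let $\hat c_h$ be the infimum of the $c$ such that every odd continuous map $\{u\in M:f(u)<c\}\to\mathbb R^{h-1}$ has a zero.

(4.7) PROPOSITION. – *We have $\Lambda_0<\liminf_h2\hat c_hh^{-2/n}\le\limsup_h2\hat c_hh^{-2/n}\le\Lambda$.*

PROOF. – The last inequality follows from $\hat c_h\le c_h$.

Choose $0<s_0<s_1$ such that the sets $\{\varphi=s_0\}$ and $\{\varphi=s_1\}$ are negligible and $V=|\{s_0<\varphi\le s_1\}|$ is positive. Let $t\in\,]0,1]$ satisfy $ts_1^2\le2\rho^2/(n\kappa|\Omega_+|)$, and let $\eta$ be given by Lemma (3.2). Fix $0<\nu<(\kappa|\Omega_+|-\eta V)^{-2/n}$.

Take $Q_l,\varphi_l,\mu,R$ as in the proof of Theorem (4.3). For $u\in M$, let $v_l\in Y_0(Q_R)$ be obtained from $\varphi_l^{-1}T_{\varphi_l}u|_{Q_l}$ by rescaling and by the boundary truncation used in Theorem (3.1). Then, uniformly on $M$,

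$$\|Du\|_2^2\ge\mu\Big(\rho^2+\sum_l\varphi_l^2|Q_l|R^{-n}J(v_l)-o(1)\Big).$$

If $\varphi_l>s_1$, we require that $v_l$ have no frequency with $|k|<1$. If $s_0<\varphi_l\le s_1$, we require that $v_l$ belong to the subspace $Z$ of Lemma (3.2). These are odd continuous scalar conditions on $u$. Their number is at most $\mu^{n/2}(\kappa|\Omega_+|-\eta V+o(1))$, hence at most $h-1$ for large $h$. When they hold,

$$\|Du\|_2^2\ge\mu\big(\rho^2-s_0^2|\Omega|-\tfrac12t\eta s_1^2V-o(1)\big).$$

This bounds $\hat c_h$ from below. Let $\nu$ tend to its upper bound, and then let $s_0\to0$. With $x=\eta\,|\{0<\varphi\le s_1\}|/(\kappa|\Omega_+|)\in\,]0,1[$, we obtain

$$\liminf_h2\hat c_hh^{-2/n}\ge\Lambda_0\,\frac{1-x/n}{(1-x)^{2/n}}>\Lambda_0 .\qquad∎$$
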